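# Tight Sample Complexity for Safe Nonconvex Optimization via Conservative Primal-Dual Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex stochastic optimization with unknown, noisily observed constraints, where a safe algorithm may query only feasible points. We give a safe Conservative Primal-Dual Descent algorithm (C-PDD) for finding approximate Fritz John points. It needs no constraint qualification and covers both smooth and merely Lipschitz functions. For stationarity tolerance $\epsilon$ and complementarity tolerance $\kappa$, noisy constraints add a term of order $\epsilon^{-1}\kappa^{-2}$ to its sample complexity, and we prove that this term is necessary. For smooth problems with $\kappa\asymp\epsilon^2$, the safe complexity is therefore $\tilde\Theta(\epsilon^{-5})$. With two or more constraints, unsafe algorithms can do no better. With one constraint, their complexity is $\tilde\Theta(\epsilon^{-4})$, so safety has a polynomial price.

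## 1 Introduction

Policy search and controller tuning often involve a nonconvex objective and constraints that can only be measured by running the system. The measurements are noisy, and an infeasible experiment may cause damage. Safe optimization therefore requires every query to be feasible with high probability.

Without constraints, an $\epsilon$-stationary point of a smooth function costs $\Theta(\epsilon^{-4})$ stochastic gradients (Arjevani et al. 2023). Published safe methods use $\tilde O(\epsilon^{-7})$ samples (Usmanova et al. 2024), or $\tilde O(\epsilon^{-6})$ with one constraint (Usmanova and Levy 2025). We know of no lower bound explaining any part of this gap. This leaves the following question: *how many samples does nonconvex optimization with noisy constraints require, and how much of that cost is due to safety?*

The answer depends on the number of constraints. Our contributions are as follows.

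- We give a **safe algorithm** for any number of constraints, assuming only second-moment bounds on the noise (Theorem 1). It also handles functions with no smoothness bound, at the unconstrained Goldstein rate plus the cost of tracking the constraint values.
- We show that this tracking cost is **necessary for every algorithm** once there are two constraints (Theorem 3a). To our knowledge, this is the first lower bound for smooth problems with expectation constraints that exceeds both the unconstrained rate and the cost of estimating one constraint value.
- With one constraint, we show that the cost is **necessary for safe algorithms and avoidable otherwise** (Theorems 2 and 3b).

| Functions | Result | Constraints | Criterion | Samples | Safe |
|---|---|---|---|---|---|
| Smooth | Usmanova et al. (2024) | any | KKT, $\kappa=\epsilon$ | $\tilde O(\epsilon^{-7})$ | yes |
| Smooth | Usmanova and Levy (2025) | 1 | KKT | $\tilde O(\epsilon^{-6})$ | yes |
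| Smooth | Boob et al. (2023) | any | near-KKT, $\kappa\asymp\epsilon^2$ | $O(\epsilon^{-6})$ | no |
| Smooth | **This work** | $\ge2$ | FJ, $\kappa\asymp\epsilon^2$ | $\tilde\Theta(\epsilon^{-5})$ | either |
| Smooth | **This work** | 1 | FJ, $\kappa\asymp\epsilon^2$ | $\tilde\Theta(\epsilon^{-5})$ | yes |
| Smooth | **This work** | 1 | FJ, $\kappa\asymp\epsilon^2$ | $\tilde\Theta(\epsilon^{-4})$ | no |
| Lipschitz | **This work** | any | Goldstein FJ, $\kappa\asymp\delta$ | $\tilde O(\delta^{-1}\epsilon^{-3}+\delta^{-2}\epsilon^{-1})$ | yes |

*Table 1: Stochastic first-order sample complexities. FJ stands for Fritz John. The earlier results use additional feasibility or regularity assumptions. Remark 2 compares the safe methods under a common criterion.*

## 2 Related Work

**Safe optimization:** Usmanova, Krause and Kamgarpour (2020) treat nonsmooth problems with a log barrier and zeroth-order feedback. Usmanova et al. (2024) analyze the smooth case, and Usmanova and Levy (2025) give a safe primal-dual method. We absorb estimation error by tightening the constraints. Akhtar et al. (2021) and Bai, Bedi and Aggarwal (2023) use this technique to obtain zero violation on average over iterates.

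**Nonconvex optimization with functional constraints:** Boob et al. (2023) and Jia and Grimmer (2025) analyze proximal methods. The closest work to our upper bound is Grimmer and Jia (2025), who find Goldstein Fritz John points with $\tilde O(\delta^{-1}\epsilon^{-3})$ *exact* oracle calls. Like them, we descend on the improvement function of the method of centers (Polak 1997). Our Lipschitz step combines multiplicative weights with the online-to-nonconvex conversion of Cutkosky et al. (2023). Buzaglo and Kornowski (2026) study that conversion over a known convex set. Simultaneous descent on several functions is classical (Fliege and Svaiter 2000).

**Recursive estimation:** Our tracker follows the refresh-and-update pattern of SPIDER (Fang et al. 2018), which Liu and Xu (2025) apply to constraint values. It integrates stochastic derivatives along the path, as Arjevani et al. (2020) do to track gradients.

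## 3 Problem Formulation

We consider
$$\min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ \ i\in[I],$$
where the $f_i$ are unknown and continuously differentiable. All norms are Euclidean.

**Assumption 1 (Oracle).** A query at $x$ returns $\hat g_0,\dots,\hat g_I$ and $\hat f_1,\dots,\hat f_I$. Conditionally on $x$ and the past,
$$\mathbb E\hat g_i=\nabla f_i(x),\quad \mathbb E\|\hat g_i\|^2\le G^2,\quad \mathbb E\hat f_i=f_i(x),\quad \operatorname{Var}\hat f_i\le\sigma^2 .$$
In particular, every $f_i$ is $G$-Lipschitz.

**Assumption 2 (Start).** A known point $x_0$ satisfies $f_i(x_0)\le-\kappa$ for $i\in[I]$, and $f_0(x_0)-\inf f_0\le\Delta$.

Let $\partial_\delta f(x)=\operatorname{conv}\{\nabla f(y):\|y-x\|\le\delta\}$ be the Goldstein subdifferential.

**Definition 1.** A feasible $x$ is a $(\delta,\epsilon,\kappa)$-FJ point if there are a probability vector $(\lambda_0,\dots,\lambda_I)$ and vectors $\xi_i\in\partial_\delta f_i(x)$ with
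$$\Big\|\sum_{i=0}^I\lambda_i\xi_i\Big\|\le\epsilon,\qquad \sum_{i=1}^I\lambda_i|f_i(x)|\le\kappa .$$

We treat two cases. In the **Lipschitz case**, $\delta>0$ and nothing more is assumed. In the **smooth case**, all gradients are $L$-Lipschitz and $\delta=0$. Throughout, $\epsilon\le G$, and $\kappa$, $\delta\epsilon$ and (in the smooth case) $\epsilon^2/L$ are at most $\Delta$.

An algorithm *succeeds* if it outputs a $(\delta,\epsilon,\kappa)$-FJ point. It *succeeds safely* if all its queries are also feasible. Tildes hide logarithms of the problem parameters.

**Remark 1.** In the smooth case, $\kappa\asymp\epsilon^2$ is the scaling of Boob et al. (2023) and Jia and Grimmer (2025). It matches the objective decrease available from a gradient of norm $\epsilon$. In the Lipschitz case, Grimmer and Jia (2025) take $\kappa\asymp G\delta$. An approximate KKT point is an FJ point after its multipliers are normalized, so our lower bounds also apply to KKT points.

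## 4 Proposed Approach

### 4.1 The Local Primal-Dual Step

Given $x$, a radius $\rho$, and offsets $v_i\le0$ with $v_0=0$, the local step seeks a displacement $u$ that makes every $v_i+f_i(x+u)-f_i(x)$ negative. For a failure probability $\beta'$ and a large absolute constant $C$, set
$$\gamma=\frac{\epsilon}{100},\quad B=\frac{G^2}{\gamma},\quad T=\Big\lceil \frac{CG^2}{\gamma^2}\log\frac{2(I+1)}{\beta'}\Big\rceil,\quad D=\frac\rho T .$$
Write $\Pi_r$ for projection onto the ball of radius $r$ about the origin.

**Algorithm 1: Step$(x,v)$**

*Smooth case.*

1. Query $x$ a total of $T$ times. Let $g_i$ be the average of the vectors $\Pi_B\hat g_i$.
2. Compute $V=\min_{\|u\|\le\rho}\max_i\,(v_i+\langle g_i,u\rangle)$.
3. If $V\le-\rho\epsilon/4$, return a minimizer $u$. Otherwise return STOP.

*Lipschitz case.* Let $S=\{i:v_i\ge-2G\rho\}$ and $u_1=0$.

1. For $t=1,\dots,T$:
   - Let $\lambda_t$ be the distribution on $S$ with $\lambda_{ti}\propto\exp\big(\sum_{s<t}\langle g_{si},u_s\rangle/(BD)\big)$.
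   - Query $y_t=x+\sum_{s<t}u_s+U_tu_t$, where $U_t$ is uniform on $[0,1]$.
   - Set $g_{ti}=\Pi_B\hat g_i$, $\ g_t=\sum_i\lambda_{ti}g_{ti}$ and $u_{t+1}=\Pi_D(u_t-Dg_t/B)$.
2. Let $\bar g=\frac1T\sum_tg_t$. If $\|\bar g\|\ge\epsilon/4$, return $u=\sum_{t\le T}u_t$. Otherwise return STOP.

### 4.2 Conservative Descent with Tracked Constraint Values

We apply the local step to the tightened constraints $f_i\le-\kappa/2$. This requires their values to accuracy $\kappa/8$. Measuring them afresh would cost about $\sigma^2/\kappa^2$ samples per step. Instead, we measure them once per path length $\sigma/G$ and integrate gradients in between.

Set
$$\rho=\min\Big\{\delta,\frac{\kappa}{8G}\Big\}\ \text{(Lipschitz)},\qquad \rho=\min\Big\{\frac{\epsilon}{8L},\frac\kappa\epsilon\Big\}\ \text{(smooth)}.\tag{1}$$
In both cases $\rho\epsilon\le\kappa$. For a failure probability $\beta$, let
$$K=\Big\lfloor\frac{8\Delta}{\rho\epsilon}\Big\rfloor+1,\qquad \beta'=\frac{\beta}{2K},\qquad m=\Big\lceil\log_2\frac{2IK}{\beta}\Big\rceil,$$
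$$b=1+\Big\lfloor\frac{\sigma}{G\rho}\Big\rfloor,\qquad N_0=1+\Big\lfloor\frac{2048\,\sigma^2}{\kappa^2}\Big\rfloor,\qquad N_1=\Big\lceil\frac{2048\,bG^2\rho^2}{\kappa^2}\Big\rceil .$$
We keep $m$ copies of the vector of estimated constraint values. Each copy uses its own samples.

**Algorithm 2: Conservative Primal-Dual Descent (C-PDD)**

For $k=0,\dots,K-1$:

1. If $b$ divides $k$, reset each copy to the average of $N_0$ value samples at $x_k$.
2. Let $\bar f_i$ be the median of the copies' $i$-th entries. Set $v_0=0$ and $v_i=\min\{0,\bar f_i+\kappa/2\}$.
3. Call Step$(x_k,v)$. If it returns STOP, output $x_k$. Otherwise set $x_{k+1}=x_k+u$.
4. For each copy, query $N_1$ independent uniform points of the segment $[x_k,x_{k+1}]$. Add the average of $\langle\hat g_i,u\rangle$ to its $i$-th entry.

## 5 Convergence Rate Results

All proofs are in the appendices.

### 5.1 Upper Bounds

The first lemma says that the local step either makes progress or certifies stationarity.

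**Lemma 1.** Let $\rho>0$, with $\rho\le\epsilon/(8L)$ in the smooth case. With probability at least $1-\beta'$, one of the following holds.

(a) Step returns $u$ with $\|u\|\le\rho$ and $v_i+f_i(x+u)-f_i(x)\le-\rho\epsilon/8$ for all $i$.

(b) Step returns STOP, and $\|\sum_i\lambda_i\xi_i\|\le\epsilon/2$ for some probability vector $\lambda$. In the Lipschitz case, $\xi_i\in\partial_\rho f_i(x)$ and $\sum_i\lambda_i|v_i|\le2G\rho$. In the smooth case, $\xi_i=\nabla f_i(x)$ and $\sum_i\lambda_i|v_i|\le\rho\epsilon/4$.

The path depends on the tracker's earlier errors, so the copies are dependent. Their median is nevertheless accurate.

**Lemma 2.** With probability at least $1-\beta/2$, every median computed by C-PDD satisfies $|\bar f_i-f_i(x_k)|\le\kappa/8$.

Together, these lemmas give the guarantee for C-PDD.

**Theorem 1.** Under Assumptions 1 and 2, with $\rho$ as in (1), C-PDD succeeds safely with probability at least $1-\beta$. Its number of queries is
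$$O\left(\Big(\frac{\Delta G^2}{\rho\epsilon^3}+\frac{\Delta G\sigma}{\epsilon\kappa^2}+\frac{\sigma^2}{\kappa^2}\Big)\log\frac{2IK}{\beta}\right).$$

**Remark 2.** For $\kappa\ge G\delta$, or $\kappa\ge\epsilon^2/L$ in the smooth case, the first term is the usual unconstrained rate. To compare with Usmanova et al. (2024), assume their constraint qualification: at each feasible $x$, some unit vector has inner product at least $l$ with $\nabla f_i(x)$ for every constraint with $f_i(x)\ge-r$. Taking inner products in Definition 1 gives $\lambda_0\ge\frac{l-\epsilon}{l+G}-\frac\kappa r$. FJ points are then KKT points up to constants, and Theorem 1 with $\kappa=\epsilon$ gives $\tilde O(\epsilon^{-4})$ in place of $\tilde O(\epsilon^{-7})$.

With one constraint, infeasible queries remove the middle term. The algorithm first builds a path without using any constraint value, and then searches that path.

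**Theorem 2.** Let Assumptions 1 and 2 hold with $I=1$. Put $\rho=\delta/2$ in the Lipschitz case and $\rho=\epsilon/(8L)$ in the smooth case. There is an algorithm, not necessarily safe, that succeeds with probability at least $1-\beta$ using
$$\tilde O\Big(\frac{\Delta G^2}{\rho\epsilon^3}+\frac{\sigma^2}{\kappa^2}\Big)$$
queries.

### 5.2 Lower Bounds

With two constraints, small and slowly varying offsets can steer the feasible set along any branch of a binary tree, without creating an FJ point on the way. A solution then identifies the whole branch.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Suppose
$$\epsilon\le cG,\qquad G\kappa/\epsilon\le c\sigma,\qquad \sigma\le cG\Delta/\epsilon .$$
Suppose also that $\kappa\ge\delta\epsilon$ in the Lipschitz case, or $\kappa\ge\epsilon^2/L$ in the smooth case. Let a randomized algorithm make at most $N$ queries. Suppose it succeeds with probability at least $3/4$ on every instance with $I$ constraints, in any dimension, that satisfies Assumptions 1 and 2.

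(a) If $I\ge2$, then $N\ge c\,\Delta G\sigma/(\epsilon\kappa^2)$.

(b) If $I=1$ and it succeeds *safely* with probability at least $3/4$, the same bound holds, already in dimension one.

(c) If $I=1$, then $N\ge c\,\sigma^2/\kappa^2$.

These bounds hold even if $f_0$ is known exactly and the noise is Gaussian.

Substituting into Theorems 1–3 gives matching rates.

**Corollary 1.** Fix positive $\Delta,G,\sigma,L$ and $I$, and let $\epsilon\to0$. The minimax numbers of queries for success probability $3/4$ are:

| | Safe, any $I\ge1$ | Unrestricted, $I\ge2$ | Unrestricted, $I=1$ |
|---|---|---|---|
| Smooth, $\kappa=\epsilon^2/L$ | $\tilde\Theta(\epsilon^{-5})$ | $\tilde\Theta(\epsilon^{-5})$ | $\tilde\Theta(\epsilon^{-4})$ |
| Lipschitz, $\kappa=G\delta$, $\delta\le\epsilon^3$ | $\tilde\Theta(\delta^{-2}\epsilon^{-1})$ | $\tilde\Theta(\delta^{-2}\epsilon^{-1})$ | $\tilde\Theta(\delta^{-2})$ |

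## 6 Conclusion

A descent path can have length $\Delta/\epsilon$, and keeping the constraint values accurate to $\kappa$ costs $G\sigma/\kappa^2$ samples per unit length. C-PDD pays this cost while making only feasible queries. With several constraints every algorithm must pay it. With one constraint it is the price of safety.

The lower bounds have two limitations. The hard instances have feasibility margins of order $\kappa$ and do not satisfy a constraint qualification with constants independent of $\epsilon$. Also, the instance for Theorem 3a has dimension of order $\Delta G/(\epsilon\sigma)$. We do not determine the optimal rates under a uniform constraint qualification or in fixed dimension.

## Appendix A: Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 1

We use Bernstein's inequality for Hilbert-space martingales (Pinelis 1994). If the differences have norm at most $a$ and their conditional second moments sum to at most $\Sigma$, then with probability $1-p$ their sum has norm $O(\sqrt{\Sigma\log(2/p)}+a\log(2/p))$.

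Clipping changes the mean of $\hat g_i$ by at most $\mathbb E[\|\hat g_i\|\mathbf 1\{\|\hat g_i\|>B\}]\le G^2/B=\gamma$.

**Smooth case.** Take $a=2B$ and $\Sigma=TG^2$. A union bound gives $\|g_i-\nabla f_i(x)\|\le2\gamma$ for all $i$, with probability $1-\beta'$. If Step returns $u$, then
$$v_i+f_i(x+u)-f_i(x)\le-\frac{\rho\epsilon}4+2\gamma\rho+\frac{L\rho^2}2\le-\frac{\rho\epsilon}8 .$$
Otherwise, the minimax theorem gives
$$V=\max_\lambda\Big(\sum_i\lambda_iv_i-\rho\Big\|\sum_i\lambda_ig_i\Big\|\Big)>-\frac{\rho\epsilon}4 .$$
Both terms are nonpositive. So the maximizer satisfies $\sum_i\lambda_i|v_i|\le\rho\epsilon/4$ and $\|\sum_i\lambda_i\nabla f_i(x)\|\le\epsilon/4+2\gamma\le\epsilon/2$.

**Lipschitz case.** Let $Z=\sum_{t,i}\lambda_{ti}\|g_{ti}\|^2$ and $u=\sum_tu_t$. Each increment of the exponent defining $\lambda_t$ lies in $[-1,1]$. Applying $e^z\le1+z+z^2$ to the sum of the weights gives
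$$\max_{i\in S}\sum_t\langle g_{ti},u_t\rangle\le\sum_t\langle g_t,u_t\rangle+BD\log|S|+\frac{DZ}B .$$
The regret bound for projected gradient descent, with $\sum_t\|g_t\|^2\le Z$, gives
$$\sum_t\langle g_t,u_t\rangle\le-\rho\|\bar g\|+\frac{BD}2+\frac{DZ}{2B}.$$

Both $\lambda_t$ and $u_t$ are fixed before $U_t$ is drawn. Hence the conditional mean of $\langle\nabla f_i(y_t),u_t\rangle$ is the increment of $f_i$ along the $t$-th segment. By Bernstein's inequality, the clipping bound and the choice of $T$, the following hold together with probability $1-\beta'$:
$$Z\le2TG^2,\qquad \Big\|\bar g-\frac1T\sum_{t,i}\lambda_{ti}\nabla f_i(y_t)\Big\|\le2\gamma,$$
$$\Big|f_i(x+u)-f_i(x)-\sum_t\langle g_{ti},u_t\rangle\Big|\le2\rho\gamma\quad(i\in S).$$
For the bound on $Z$, each round contributes a value in $[0,B^2]$ with conditional mean at most $G^2$ and conditional variance at most $B^2G^2$.

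We also have $BD(\log|S|+\frac12)\le\rho\gamma$ and $3DZ/(2B)\le3\rho\gamma$. Therefore
$$f_i(x+u)-f_i(x)\le-\rho\|\bar g\|+6\rho\gamma\quad(i\in S).$$
If $\|\bar g\|\ge\epsilon/4$, this proves (a) for $i\in S$. For $i\notin S$, the left side of (a) is at most $v_i+G\rho\le-G\rho\le-\rho\epsilon$.

If $\|\bar g\|<\epsilon/4$, let $\lambda=\frac1T\sum_t\lambda_t$, and let $\xi_i$ be the average of the $\nabla f_i(y_t)$ with weights proportional to $\lambda_{ti}$. Every $y_t$ is within $\rho$ of $x$, and $\lambda$ is supported on $S$. This proves (b). ∎

### A.2 Proof of Lemma 2

Fix a constraint and a block of $b$ iterations, and let $\theta=\kappa/32$. The error of a copy is the sum of its reset error and its update errors. Given everything before a reset or update, including the step $u$, the new errors have mean zero and are independent across copies. Their variances are at most $\sigma^2/N_0$ for the reset and $G^2\rho^2/N_1$ for each update. Over the block, these bounds sum to at most $\theta^2$.

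Let $E_j$ be the current error of copy $j$, taken to be zero before the reset. Let $\Sigma_{\rm rem}$ be the sum of the variance bounds still to come in the block. Conditional independence implies that
$$\prod_{j=1}^m\Big(1+\frac{E_j^2+\Sigma_{\rm rem}}{\theta^2}\Big),$$
frozen when the algorithm stops, is a supermartingale with initial value at most $2^m$.

If the median errs by more than $4\theta=\kappa/8$, at least half of the factors exceed $17$. By Markov's inequality, this has probability at most $(2/\sqrt{17})^m\le2^{-m}$ at any given iteration. A union bound over $I$ constraints and $K$ iterations finishes the proof. ∎

## Appendix B: Proof of Theorem 1

With probability $1-\beta$, the conclusion of Lemma 2 holds and that of Lemma 1 holds in every call. We work on this event.

### B.1 Analysis of the Constraints

We claim that $f_i(x_k)\le-3\kappa/8$ for all $k$ and all $i\in[I]$. This holds at $x_0$. If $v_i=0$, Lemma 1(a) shows that $f_i$ decreases. Otherwise $v_i=\bar f_i+\kappa/2$, and
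$$f_i(x_{k+1})\le f_i(x_k)-\bar f_i-\kappa/2\le-3\kappa/8 .$$

In the Lipschitz case, each query is within $\rho\le\kappa/(8G)$ of an iterate, so it is feasible. In the smooth case, each query is at an iterate or on a segment between consecutive iterates. On such a segment, $f_i\le-3\kappa/8+L\rho^2/8<0$.

### B.2 Analysis of the Objective

Each step lowers $f_0$ by at least $\rho\epsilon/8$, so STOP occurs within $K$ calls. At that iterate, $|f_i(x_k)|\le|v_i|+5\kappa/8$ for $i\in[I]$. Lemma 1(b) and (1) give stationarity and $\sum_i\lambda_i|v_i|\le\kappa/4$. Thus $x_k$ is a $(\delta,\epsilon,\kappa)$-FJ point.

### B.3 Final Bound on the Number of Queries

The total is at most $KT+m(KN_1+KN_0/b+N_0)$. Since $\rho\epsilon\le\kappa$ and $\epsilon\le G$,
$$N_1+\frac{N_0}b=O\Big(1+\frac{G^2\rho^2}{\kappa^2}+\frac{G\rho\sigma}{\kappa^2}\Big)=O\Big(\frac{G^2}{\epsilon^2}+\frac{G\rho\sigma}{\kappa^2}\Big).$$
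Substituting $K=O(\Delta/(\rho\epsilon))$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2

**Building the path.** At $x_k$, call Step on $(f_0,f_1)$ with zero offsets. If it returns a step, take it. Otherwise *mark* $k$ and call Step on $f_0$ alone. If this second call returns a step, take it. If it also returns STOP, end the path and write $x_{\rm end}=x_k$.

Allow $K=\lfloor8\Delta/(\rho\epsilon)\rfloor+1$ iterations and take $\beta'=\beta/(4K)$. With probability $1-\beta/2$, all calls satisfy Lemma 1. Every step then lowers $f_0$ by at least $\rho\epsilon/8$, so the path ends in time. It has three properties.

1. Unmarked steps decrease $f_1$.
2. Every point within $\rho$ of a marked iterate satisfies the stationarity condition of Definition 1. This follows from $2\rho\le\delta$ in the Lipschitz case and from $\epsilon/2+L\rho\le\epsilon$ in the smooth case. Such a point is a solution if $f_1\in[-\kappa,0]$ there.
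3. If $x_{\rm end}$ is feasible, it is a solution, with $\lambda_0=1$.

**Searching the path.** To *test* a point, estimate $f_1$ there within $\kappa/8$ by a median of means. Call the point *low* if the estimate is below $-3\kappa/4$, *high* if it is above $-\kappa/4$, and a *hit* otherwise. Low points have $f_1<-5\kappa/8$, high points have $f_1>-3\kappa/8$, and hits have $f_1\in[-\kappa,0]$.

List the two endpoints of each marked step in order, followed by $x_{\rm end}$. By property 1, the first entry has $f_1\le-\kappa$, so it is low. If $x_{\rm end}$ is low or a hit, output it.

Otherwise, binary search on the list finds either a hit or a low entry immediately followed by a high one. By property 1, such a pair must be the endpoints of a marked step. Bisect that segment, keeping one low and one high endpoint. A hit occurs before the length drops below $\kappa/(4G)$. By property 2, any hit found is a solution.

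There are $O(\log(2K)+\log(2+G\rho/\kappa))$ tests. With $\tilde O(1+\sigma^2/\kappa^2)$ samples each, all are accurate with probability $1-\beta/2$. Building the path costs at most $2KT$ queries. ∎

## Appendix D: The Hard Instance with Two Constraints

### D.1 Construction

Fix a nondecreasing $C^2$ function $R$ with $R=0$ on $(-\infty,0]$, $R=1$ on $[1,\infty)$, and $R'\le2$. Let $w$ be a large absolute constant, $\ell\ge w^2$, and $J\ge1$.

Points are written $z=(t,y)\in\mathbb R\times\mathbb R^J$. The hidden parameter is $s\in\{\pm1\}^J$, and the two constraints are indexed by $a\in\{\pm1\}$. Put $\tau_j=t/\ell-5(j-1)$ and $H=5J\ell$.

**Objective.** $F_0$ depends only on $t$, with $F_0'(t)=R(t-H)-1$. Thus $F_0(0)-\inf F_0\le H+1$.

**Known part of the constraints.** Let $\operatorname{clip}$ be projection onto $[-10w,10w]$. Define
$$r_j(t)=\ell R(\tau_j-1),\qquad W(z)=\big\|(|y_j|-r_j(t))_{j\le J}\big\|,$$
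$$\phi(z)=\sum_j\big(R(\tau_j+1)-R(\tau_j-4)\big)\operatorname{clip}(y_j),$$
$$P=W-8w,\qquad Q_a=-\tfrac14(a\phi+11w),\qquad A_a=\max\{P,Q_a\}.$$
The weights in $\phi$ are nonnegative and sum to at most one. Hence $Q_a\le-w/4$ everywhere, and $\phi=\operatorname{clip}(y_j)$ when $\tau_j\in[0,4]$. At most one $r_j$ varies at a time, so $P$, $Q_a$ and $A_a$ are 3-Lipschitz.

We smooth $A_a$ by setting
$$\tilde A_a(z)=\sup_p\inf_q\big[A_a(z+p+q)+5\|q\|^2-10\|p\|^2\big].\tag{2}$$
For a Lipschitz function, the sup-inf convolution with kernels $\|q\|^2/(2\alpha)$ and $\|p\|^2/(2\mu)$, where $0<\mu<\alpha$, has a $\max\{1/\mu,1/(\alpha-\mu)\}$-Lipschitz gradient (Lasry and Lions 1986; Attouch and Azé 1993). So $\nabla\tilde A_a$ is 20-Lipschitz. Directly from (2), $\tilde A_a$ is 3-Lipschitz, $|\tilde A_a-A_a|\le1$, and we may restrict to $\|p\|\le0.3$ and $\|q\|\le0.6$.

**Hidden part of the constraints.** Let $\nu_j=R(\tau_j)-R(\tau_j-3)$. Define a partition of unity in $t$ by
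$$\pi_0=1-R(\tau_1-2),\quad \pi_j=R(\tau_j-2)-R(\tau_{j+1}-2)\ \ (0<j<J),\quad \pi_J=R(\tau_J-2).$$
For $j\in[J]$ and $s'\in\{\pm1\}^j$, let
$$\psi_{j,s'}(z)=\pi_j(t)\Big(1-R\big(4\|y_{1:j}/\ell-s'\|^2-1\big)\Big).$$
The constraints are $F_a=\tilde A_a+h_a+M$, where
$$h_a=3w\sum_j\mathbf 1\{s_j=a\}\nu_j,\qquad M=9w\Big(1-\pi_0-\sum_{j,s'}\mathbf 1\{s_{1:j}=s'\}\psi_{j,s'}\Big).\tag{3}$$
The piece $P$ confines feasible points to a tube around a binary tree. At fork $j$, the offset $h_{s_j}$ pushes them to side $s_j$. The term $M$ then keeps the other side infeasible.

We have $0\le h_a\le3w$ and $0\le M\le9w$. At any point, at most one $\nu_j$ and at most two $\psi_{j,s'}$ have a nonzero value or gradient. The gradients of $h_a$ and $M$ are $O(w/\ell)$ and their Hessians are $O(w/\ell^2)$, uniformly in $J$. So for large $w$, all of $F_0,F_{+1},F_{-1}$ are 4-Lipschitz with 21-Lipschitz gradients. Also $F_a(0)\le-1$.

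### D.2 Every Solution Reveals the Branch

**Lemma 3.** Every $(1,10^{-4},10^{-4})$-FJ point $z=(t,y)$ of this problem has $\operatorname{sign}(y)=s$.

*Proof.* Feasibility gives $A_a+h_a+M\le1$ at $z$ for both $a$. In particular, $W(z)\le8w+1$ and $M(z)<9w$.

**Step 1: feasible points lie on the correct branch.** Suppose $\tau_k\in[1-2/\ell,3]$. Then $h_{s_k}\ge3w-1$, so $Q_{s_k}\le2-3w$. This gives $s_ky_k\ge w-8$.

Suppose instead that $\tau_k\ge3$. Then $r_k=\ell$, and $\pi_j=0$ for $j<k$. If $s_ky_k\le0$, then $\psi_{j,s_{1:j}}=0$ for all $j\ge k$, which forces $M=9w$. Hence $s_ky_k>0$, and the bound on $W$ gives $s_ky_k\ge\ell-9w$.

If $t\ge H-1$, every $\tau_k$ is at least 3 and the lemma follows. So assume $t<H-1$. We will show that $z$ is not an FJ point.

The sign bounds have two consequences. First, if $j\ge1$ and $\pi_j(t)>0$, then $\|y_{1:j}-\ell s_{1:j}\|\le W(z)\le\ell/2$, so $\psi_{j,s_{1:j}}=\pi_j$. Therefore $M(z)=0$.

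Second, let $\mathcal B$ be the ball of radius 2 about $z$, and put $\Gamma(t)=(s_kr_k(t))_{k\le J}$. At every $(t',y')\in\mathcal B$, each $k$ has $r_k(t')=0$ or $s_ky_k'>0$. Hence
$$W(t',y')=\|y'-\Gamma(t')\|\quad\text{on }\mathcal B.\tag{4}$$

**Step 2: a common inward direction.** Call constraint $a$ *active* if $F_a(z)\ge-1$. For an active $a$, call a piece $P$ or $Q_a$ *relevant* if it equals $A_a$ somewhere in $\mathcal B$. A relevant piece has value at least $A_a(z)-12\ge-h_a(z)-14$ at $z$.

Let $j$ be the index with $\tau_j\in[0,4]$, let $e_j$ be the $j$-th basis vector, and set
$$d=\big(\Gamma(t)-y+2ws_je_j\big)/w .$$
If there is no such $j$, omit the last term. In either case $\|d\|\le11$.

If $P$ is relevant, then $W(z)\ge5w-14$. On $\mathcal B$, the vector $y'-\Gamma(t')$ is within 6 of $y-\Gamma(t)$. By (4), the derivative of $P$ along $(0,d)$ on $\mathcal B$ is at most
$$\frac{-(5w-20)+6+2w}{w}\le-2 .$$

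If $Q_a$ is relevant, then $h_a(z)\ge w/4-14$, so $h_a>0$ throughout $\mathcal B$. Thus $j$ exists, $a=s_j$, and $\phi=\operatorname{clip}(y_j')$ on $\mathcal B$. Relevance and $h_a\le3w$ give $s_jy_j\le w+56$. Equation (4) gives $s_jy_j\ge-8w-1$. So the clipping has no effect on $\mathcal B$, and $s_jd_j\ge1/2$. The derivative of $Q_a$ along $(0,d)$ on $\mathcal B$ is therefore at most $-1/8$.

**Step 3: the FJ conditions fail.** Let $d^+=(1/50,d)$, so that $\|d^+\|\le12$. On $\mathcal B$, each relevant piece decreases along $d^+$ at rate at least $1/8-3/50=0.065$. So does $A_a$ for each active $a$.

Formula (2) uses only translates of length at most $0.9$. Hence $\tilde A_a$ decreases at the same rate on the unit ball about $z$. The terms $h_a+M$ change this rate by $O(w/\ell)=O(1/w)$. Also, $F_0'=-1$ on that unit ball. For large $w$, we conclude that $\langle\xi,d^+\rangle\le-1/50$ for every $\xi\in\partial_1F_0(z)$ and every $\xi\in\partial_1F_a(z)$ with $a$ active.

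By complementarity, the inactive constraints have total weight at most $10^{-4}$. Their gradients have norm at most 4. Therefore
$$\Big\langle\sum_i\lambda_i\xi_i,d^+\Big\rangle\le-\frac{1-10^{-4}}{50}+48\cdot10^{-4}<-12\cdot10^{-4}.$$
This contradicts $\|\sum_i\lambda_i\xi_i\|\le10^{-4}$. ∎

## Appendix E: Proof of Theorem 3

### E.1 Scaling and the Oracle

Let $\Lambda=10^4$ and $x_0=0$. Set
$$f_i(x)=\Lambda^3\kappa\,F_i\Big(\frac{\epsilon x}{\Lambda^2\kappa}\Big),\qquad \ell=\frac{\epsilon\sigma}{\Lambda^2\kappa G},\qquad J=\Big\lfloor\frac{\Delta G}{6\Lambda\epsilon\sigma}\Big\rfloor .$$
For small $c$, the hypotheses give $\ell\ge w^2$ and $J\ge4$. The scaled instance has the following properties.

- Gradients have norm at most $4\Lambda\epsilon\le G/2$.
- Gradients are Lipschitz with constant $21\epsilon^2/(\Lambda\kappa)$, which is at most $L$ in the smooth case.
- The initial margin is at least $\kappa$, and the objective gap is at most $6\Lambda^3\kappa J\ell\le\Delta$.
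- Since $\delta\epsilon\le\kappa$, a $(\delta,\epsilon,\kappa)$-FJ point of $f$ rescales to a $(1,10^{-4},10^{-4})$-FJ point of $F$.

The hidden parameter enters only through the indicator coefficients in (3). At each query, the oracle adds an independent $\mathcal N(0,\varsigma^2)$ variable to each indicator, where
$$\varsigma=\frac{\sigma}{C_1w\Lambda^3\kappa}.$$
It returns the values and gradients of the resulting functions, which are unbiased. The value noise has standard deviation $O(\sigma/C_1)$. The functions $\nu_j$ and $\psi_{j,s'}$ have gradients $O(G/\sigma)$ in the variable $x$, so the gradient noise has root mean square norm $O(G/C_1)$. Assumption 1 thus holds for a large absolute constant $C_1$.

Each response is a known function of at most four noisy coefficients, whose means lie in $\{0,1\}$. So for any two instances and any query,
$$\mathrm{KL}(\text{response under one}\,\|\,\text{response under the other})\le2/\varsigma^2.\tag{5}$$

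### E.2 Two or More Constraints

Draw $s$ uniformly. By (5) and the chain rule, the transcript of $N$ queries has mutual information at most $2N/\varsigma^2$ with $s$. By Lemma 3, the algorithm recovers $s$ with probability at least $3/4$. Fano's inequality gives
$$\frac{2N}{\varsigma^2}\ge\Big(\frac{3J}4-1\Big)\log2\ge\frac{J\log2}2 .$$
Hence $N=\Omega(J\sigma^2/\kappa^2)=\Omega(\Delta G\sigma/(\epsilon\kappa^2))$.

For $I>2$, duplicate a constraint together with its oracle responses. This changes neither the information nor the FJ points, because $\partial_\delta f_i$ is convex. Part (a) follows.

### E.3 One Constraint

Work on the line, with the same objective and scaling. Take the constraint
$$F_1(t)=-1+2\sum_{k\ge1}\vartheta_k\big(R(t/\ell-k+1)-R(t/\ell-k)\big),$$
and let the oracle perturb the coefficients $\vartheta_k$ as above. All the bounds in E.1 remain valid.

Instance 0 has $\vartheta=0$. There, complementarity forces $\lambda_1\le10^{-4}$, so every solution has $t\ge H-1\ge J\ell$.

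For $j\in[J]$, instance $j$ has $\vartheta_k=\mathbf 1\{k\ge j\}$. Its responses have the same law as those of instance 0 when $t\le(j-1)\ell$. Every $t\ge j\ell$ is infeasible for it.

Let $\mathcal E_j$ be the event that the algorithm queries or outputs a point with $t\ge j\ell$. Safe success implies $\mathbb P_0(\mathcal E_j)\ge3/4$ and $\mathbb P_j(\mathcal E_j)\le1/4$.

Stop the interaction when the first such point is chosen, before any response to it. Until then, the two response laws differ only on $((j-1)\ell,j\ell)$. Let $n_j$ count the queries in this interval over the full run. Data processing, the chain rule and (5) give
$$\frac{2\,\mathbb E_0n_j}{\varsigma^2}\ge\mathrm{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac14)\big)\ge\frac12 .$$
The intervals are disjoint, so $N\ge\sum_j\mathbb E_0n_j\ge J\varsigma^2/4$. This proves (b).

Finally, instances 0 and 1 have disjoint solution sets. Any successful algorithm, safe or not, distinguishes them with error at most $1/4$. Thus $2N/\varsigma^2\ge1/2$, which proves (c). ∎
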